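# The Price of Unknown Gaps in Experimental Design for Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The RegretMED algorithm of Wagenmaker, Katz-Samuels and Jamieson explores a linear bandit by solving design problems that weigh information against regret. The natural target for this approach is the regret $D$ of an oracle who knows the gaps and runs the cheapest fixed design that finds the best arm with probability $1-\delta$. In pure exploration, the corresponding oracle can be matched up to logarithmic factors. We show that this is impossible for regret, and we determine the loss. Under both bandit and semi-bandit feedback, every algorithm has regret $\Omega(D^{4/3}/\log^{2/3}(1/\delta))$ on some instance, which exceeds $D$ by a factor of order $\sqrt{d/\log(1/\delta)}$. Conversely, a minor variant of RegretMED never loses more, apart from an additive $\log(1/\Delta_{\min})$ in the ratio. A second construction shows that this logarithm is also necessary, up to a $\log\log$ factor.

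## 1 INTRODUCTION

In a stochastic linear bandit, pulling one arm gives information about the others, so a learner can choose where to buy its information. Wagenmaker, Katz-Samuels and Jamieson (2021), henceforth WKJ, built RegretMED on this idea. Each epoch runs the cheapest design that satisfies a Gaussian width constraint. Up to logarithmic factors, they bound its regret by $(\bar\gamma+d\log(1/\delta))/\Delta_{\min}$, where $\bar\gamma$ is a squared Gaussian width of the near-optimal arms. This bound does not record what planning gains: as they show, an elimination algorithm satisfies nearly the same one.

How far can the guarantee be improved? Pure exploration suggests an answer. There, one compares against the best fixed design chosen with knowledge of the parameter and followed by least squares. Its sample size can be matched up to logarithmic factors (Katz-Samuels et al., 2020; WKJ, Theorem 3 and Appendix C.1). The analogue for regret is essentially the design that RegretMED would compute if it were handed the true gaps. This benchmark already pays for the Gaussian width, so the usual union bound obstruction does not apply to it.

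We determine how close a learner can come to this benchmark.

- We prove that every algorithm loses a polynomial factor, in both feedback models. The worst-case regret grows as the $4/3$ power of the oracle's.
- We prove a matching upper bound for a variant of RegretMED, valid for every arm set and horizon. It has no $d/\Delta_{\min}$ or $\bar\gamma/\Delta_{\min}$ term.
- We show that the remaining factor, the number of epochs, is necessary up to its own logarithm. The same holds in pure exploration.

## 2 PRELIMINARIES

Let $\mathcal X\subset\mathbb R^d$ be a finite set of at least two arms, and let $\theta\in\mathbb R^d$ be unknown. Under *bandit feedback*, pulling $x$ reveals $x^\top\theta$ plus standard Gaussian noise. Under *semi-bandit feedback*, $\mathcal X\subseteq\{0,1\}^d$, and pulling $x$ reveals $\theta_i$ plus independent standard Gaussian noise for each $i$ with $x_i=1$. In that case we write $k=\max_x\|x\|_1$.

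The best arm $x_*$ is unique. Let $v_x=x-x_*$ and $\Delta_x=-v_x^\top\theta$. We assume all gaps are at most $1$, and write $\Delta_{\min}$ for the smallest positive one. The regret is $\mathcal R_T=\sum_{t\le T}\Delta_{x_t}$. For $\delta\le1/8$, set
$$L=\log(1/\delta),\qquad h=\min\{d,\log|\mathcal X|\},\qquad \ell_{\max}=\lceil\log_2(4/\Delta_{\min})\rceil .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $M_x=xx^\top$ under bandit feedback and $M_x=\operatorname{diag}(x)$ under semi-bandit feedback, and assume $\sum_xM_x\succ0$. A *design* is a vector $\tau\in[0,\infty)^{\mathcal X}$ with $A(\tau)=\sum_x\tau_xM_x\succ0$. Its least squares estimate is $\hat\theta\sim\mathcal N(\theta,A(\tau)^{-1})$; for fractional $\tau$ this is a definition. A design *identifies* if $x_*$ maximizes $x^\top\hat\theta$ with probability at least $1-\delta$.

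We use the Tsirelson–Ibragimov–Sudakov (TIS) inequality (1976). Let $Z$ be the maximum of finitely many centered, jointly Gaussian variables of variance at most $s^2$. Then each of the events $Z>\mathbb EZ+su$ and $Z<\mathbb EZ-su$ has probability at most $e^{-u^2/2}$.

## 3 MOTIVATING EXAMPLES

Knowing the gaps helps the oracle in two ways. We describe both informally here and give the constructions in Appendix C.

**Hidden prices.** Suppose an arm has two halves of $m$ coordinates, and on each half it selects one of exponentially many well-separated codewords. A wrong codeword costs a constant, and finding the right one takes about $m^2$ pulls. Now allow an arm to replace one of its codewords by a *probe*, which measures that half and costs only $\sqrt{L/m}$. Under semi-bandit feedback the probe is the all-ones vector, as in Propositions 1 and 5 of WKJ.

The oracle probes one half while playing the right codeword on the other, and pays $m^2\sqrt{L/m}$. A learner can take the same measurements, but must pair each probe with a guess, so it pays $m^2$.

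Making the probe cheaper would not widen this separation. The oracle must also prove the probe suboptimal, and $m^2$ pulls resolve gaps only down to $\sqrt{L/m}$. Our upper bound turns this observation into a general argument.

**Hidden questions.** Suppose the best arm is a path through $s$ layers, and measuring the edges that leave its current node reveals its next node. A single pull can measure one node in every layer. The oracle measures the whole path at once, while a learner must proceed one layer at a time.

## 4 COMPETING WITH THE ORACLE DESIGN

### 4.1 The Oracle Design

The least regret of an identifying design is
$$\mathrm{OPT}=\inf\Big\{\sum_x\Delta_x\tau_x:\ \tau\text{ identifies}\Big\}.$$
When $x_*$ is itself informative, some charge for pulling it is unavoidable. For example, $\mathcal X=\{-1,1\}$ has $\mathrm{OPT}=0$.

Say that $\mathcal X$ has an *intercept* if it lies in a hyperplane that misses the origin. Let $q=0$ for bandit feedback with an intercept, $q=1$ for bandit feedback without one, and $q=k$ for semi-bandit feedback. With $\bar\Delta_x=\max\{\Delta_x,\Delta_{\min}\}$, our benchmark is
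$$D=\inf\Big\{\sum_x\bar\Delta_x\tau_x:\ \tau\text{ identifies}\Big\}+\frac{qL}{\Delta_{\min}}.$$
These charges only strengthen our lower bounds, and the next result limits their size.

**Proposition 1.** $\ \mathrm{OPT}+qL/\Delta_{\min}\le D\le C\big(\mathrm{OPT}+q(q+L)/\Delta_{\min}\big)$.

In particular, $D\asymp\mathrm{OPT}$ for bandit feedback with an intercept.

### 4.2 Lower Bounds

**Theorem 1.** *Let $m$ be a sufficiently large integer and $e^{-m}\le\delta\le1/m$. In either feedback model there are an arm set with $d\le2m+2$ and $\log|\mathcal X|\le3m$, and a set $\Theta\subset[-1,1]^d$, with the following properties.*

1. *Every $\theta\in\Theta$ has gaps at most $1$, $\Delta_{\min}\ge c\sqrt{L/m}$, and $D\le Cm^{3/2}L^{1/2}$.*
2. *Every algorithm has $\mathcal R_{m^2}\ge cm^2$ with probability at least $1/2$ on some $\theta\in\Theta$.*

*In the bandit case the arm set has an intercept.*

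On this instance, the regret at every horizon $T\ge m^2$ is at least $c\sqrt{d/L}\,D$, and also at least $cD^{4/3}/L^{2/3}$.

**Theorem 2.** *Let $s$ be a sufficiently large integer and $\delta\le s^{-2}$. Under bandit feedback there are an arm set with an intercept and $\log|\mathcal X|\le CsL$, a horizon $T$, and a parameter set $\Theta$ with the following properties.*

1. *Every $\theta\in\Theta$ has gaps at most $1$ and $\ell_{\max}\asymp s\log s+L$.*
2. *Every algorithm has $\mathcal R_T\ge csD$ with probability at least $1/2$ on some $\theta\in\Theta$.*

For $L\le s\log s$, the loss in Theorem 2 has order $\ell_{\max}/\log\ell_{\max}$.

### 4.3 Algorithm Overview

For $\Sigma\succeq0$, a reference arm $y$, weights $w$ and $t>0$, define
$$F(\Sigma;y,w,t)=\mathbb E_{\eta\sim\mathcal N(0,I)}\max_{x\ne y}\frac{|(x-y)^\top\Sigma^{1/2}\eta|}{w_x}+\sqrt{2t}\,\max_{x\ne y}\frac{\|x-y\|_\Sigma}{w_x}.$$

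> **Algorithm 1 (centered RegretMED).** Start with any arm $\hat x$ and $\hat\Delta\equiv0$. For $\ell=1,2,\dots$:
>
> 1. Set $\epsilon_\ell=2^{1-\ell}$ and $\hat w_x=\epsilon_\ell+\hat\Delta_x$.
> 2. Minimize $\sum_x\hat w_x\tau_x$, to within a factor $2$, subject to $F(A(\tau)^{-1};\hat x,\hat w,\log(2\ell^2/\delta))\le1/24$.
> 3. Find $\tau'$ supported on at most $Cd$ arms, with $A(\tau')\succeq A(\tau)$ and at most twice the objective value.
> 4. Pull each $x$ exactly $\lceil\tau'_x\rceil$ times, and compute $\hat\theta$ from these pulls.
> 5. Set $\hat x=\arg\max_xx^\top\hat\theta$ and $\hat\Delta_x=(\hat x-x)^\top\hat\theta$. If $\hat\Delta_x>\epsilon_\ell$ for all $x\ne\hat x$, pull $\hat x$ forever.

Apart from constants, this differs from RegretMED in three ways. The variance term is centered at $\hat x$, the rounding is sparser, and no horizon is needed.

**Key Theoretical Tool:** The objective charges an extra $\epsilon_\ell$ per pull. The oracle's many pulls of nearly optimal arms can therefore be far too expensive in early epochs. However, the oracle must resolve the gaps of those arms, which forces their total leverage to be small. Deleting them damages only a low-dimensional subspace, and Lemma 2 repairs that subspace at a cost that depends on its dimension and not on $d$.

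### 4.4 Main Regret Bound

Define
$$\kappa=1+\min\Big\{\sqrt{d/L},\ \sqrt{\log|\mathcal X|/L},\ (D/L^2)^{1/3}\Big\}.$$

**Theorem 3.** *Suppose $\delta\le1/(4\ell_{\max})$. In either feedback model, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R_T\le C(\kappa+\ell_{\max})D\qquad\text{for all }T.$$
*If $q\ge1$, then $\ell_{\max}$ may be replaced by $\log(2d)$ in this bound.*

In particular, $\mathcal R_T\le C(D^{4/3}/L^{2/3}+\ell_{\max}D)$.

Both terms in the factor $\kappa+\ell_{\max}$ are needed. In Theorem 1, all three expressions in the minimum are $O(\sqrt{m/L})$, while $\ell_{\max}=O(\log(2m/L))$. So none of the three can be improved by more than a constant. In Theorem 2, $\kappa=O(\sqrt s)$, so the loss must come from the second term.

**Corollary 1.** *Let $d$ be large and $\log d\le L\le d/\log^2d$. Consider semi-bandit instances of dimension at most $d$ with $\delta\le1/(4\ell_{\max})$. The best ratio $\sup_T\mathcal R_T/D$ that an algorithm can guarantee with probability $1-\delta$ is $\Theta(\sqrt{d/L})$.*

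This follows from Theorem 3 and from Theorem 1 with $m=\lfloor d/2\rfloor-1$.

WKJ left the asymptotic behavior of RegretMED open. Theorem 3 answers this for the centered variant, up to a logarithmic factor and the charge for $x_*$. Let
$$c_*=\inf\Big\{\sum_x\Delta_x\tau_x:\ \|v_x\|^2_{A(\tau)^{-1}}\le\Delta_x^2/2\ \text{ for all }x\Big\}$$
be the Graves–Lai constant.

**Corollary 2.** *In the setting of Theorem 3, if $L\ge d$, then with probability at least $1-\delta$, $\ \mathcal R_T\le C\ell_{\max}(c_*+q/\Delta_{\min})L$ for all $T$.*

### 4.5 Pure Exploration

Hidden prices play no role when every pull costs the same, but hidden questions still do.

**Proposition 2.** *In the setting of Theorem 2, every $\theta\in\Theta$ has an identifying design of the same total size $N$, with the following property. Any algorithm that returns the best arm with probability at least $3/4$ on every $\theta\in\Theta$ uses at least $csN$ samples, with probability at least $1/2$, on some $\theta\in\Theta$.*

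Thus the factor $\log(1/\Delta_{\min})$ in the linear bandit guarantee of Katz-Samuels et al. (2020) cannot be removed in general.

## 5 DISCUSSION AND PRIOR ART

| Feedback | Lower bounds on $\mathcal R_T/D$ | Theorem 3 |
|---|---|---|
| Semi-bandit | $\kappa$ | $\kappa+\min\{\ell_{\max},\log 2d\}$ |
| Bandit with intercept | $\kappa$ and $\ell_{\max}/\log\ell_{\max}$ | $\kappa+\ell_{\max}$ |

Table 1: Loss against the oracle design, up to constants. The lower bounds hold on the instances of Theorems 1 and 2.

**Oracle Designs:** Comparison with an oracle allocation in linear bandits goes back to Soare et al. (2014) and Fiez et al. (2019). Katz-Samuels et al. (2020) added the Gaussian width, and WKJ carried the method to regret and to semi-bandits. Algorithm 1 and the induction in Appendix B are adapted from the last two papers. Chen et al. (2017) showed that the change-of-measure lower bound for combinatorial pure exploration can be unattainable. That bound omits the cost of the union bound, which $D$ includes. Maiti et al. (2026) showed that adaptivity can polynomially beat fixed designs chosen *without* knowledge of $\theta$.

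**Instance-Optimal Regret:** The constant of Graves and Lai (1997) is attained asymptotically by Lattimore and Szepesvári (2017), Tirinzoni et al. (2020) and Kirschner et al. (2021). Their guarantees have further instance-dependent terms. Wagenmaker and Foster (2023) study such terms for general model classes. The closest earlier separation that we know is due to Marinov et al. (2022), who showed that finite-time and asymptotic optimality come apart for feedback graphs. To our knowledge, the loss in regret against the finite-confidence oracle design had not been determined.

**Techniques:** Lemma 2 adapts the equivalence theorem for $D_s$-optimal designs (Kiefer, 1961). Lemma 4 combines a Gaussian prior, as in Rusmevichientong and Tsitsiklis (2010), with an information density argument (Verdú and Han, 1994). Theorem 2 is a noisy form of pointer chasing (Nisan and Wigderson, 1993).

**Limitations:** Theorem 2 leaves a factor $\log\ell_{\max}$ open. We do not show that the logarithmic term of Theorem 3 is necessary for semi-bandits, or as $\delta\to0$. We make no claim about computational efficiency.

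## A Design Lemmas

For $\epsilon\ge0$, let $F_\epsilon(\Sigma)=F(\Sigma;x_*,\epsilon+\Delta,L)$. The value of the design problem with the true gaps is
$$V(\epsilon)=\inf\Big\{\sum_x(\epsilon+\Delta_x)\tau_x:\ F_\epsilon(A(\tau)^{-1})\le1\Big\}.$$
The function $F_\epsilon(\Sigma)$ decreases in $\epsilon$ and satisfies $F_\epsilon(t\Sigma)=\sqrt tF_\epsilon(\Sigma)$. It is monotone and subadditive in $\Sigma$, by Jensen's inequality and the triangle inequality for a sum of independent Gaussians. If $\Sigma$ has rank at most $p$, then
$$F_\epsilon(\Sigma)^2\le8\big(\min\{p,h\}+L\big)\max_{x\ne x_*}\frac{\|v_x\|_\Sigma^2}{(\epsilon+\Delta_x)^2}.\tag{1}$$
Indeed, the expected maximum is at most the largest standard deviation times $\min\{\sqrt p,\sqrt{2\log(2|\mathcal X|)}\}$.

**Passing to differences.** Let $N_{x_*}=M_{x_*}$. For $x\ne x_*$, let $N_x=v_xv_x^\top$ under bandit feedback and $N_x=\operatorname{diag}(|v_x|)$ under semi-bandit feedback. Write $N(\sigma)=\sum_x\sigma_xN_x$. In the semi-bandit case all matrices below are diagonal. So in both cases $\operatorname{tr}(\Sigma N_x)=\|v_x\|_\Sigma^2$ for $x\neq x_*$ and every $\Sigma$ that we use.

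We have $M_x\preceq2N_x+2N_{x_*}$ and $N_x\preceq2M_x+2M_{x_*}$. Define $\tau^+_x=2\tau_x$ for $x\ne x_*$, and $\tau^+_{x_*}=2\|\tau\|_1$. Then
$$A(\tau)\preceq N(\tau^+),\qquad N(\tau)\preceq A(\tau^+).\tag{2}$$
For nonnegative prices that are smallest at $x_*$, the cost of $\tau^+$ is at most four times that of $\tau$.

If $q=0$, then $x_*$ lies outside the span of the $v_x$. In a basis consisting of $x_*$ and a basis of that span, $N(\sigma)$ is block diagonal. Hence:

$(\ast)$ If $q=0$, the numbers $v_x^\top N(\sigma)^{-1}v_y$, and therefore $F_\epsilon(N(\sigma)^{-1})$, do not depend on the value of $\sigma_{x_*}>0$.

**Lemma 1.** *If $F_0(A(\tau)^{-1})\le1$, then $\tau$ identifies. If $\tau$ identifies, then $F_0(A(\tau)^{-1})\le C$.*

*Proof.* Let $\xi=\hat\theta-\theta$ and $Z=\max_{x\ne x_*}|v_x^\top\xi|/\Delta_x$. The first claim is TIS applied to $Z$.

For the second, let $s=\max_{x\ne x_*}\|v_x\|_{A(\tau)^{-1}}/\Delta_x$. Each event $v_x^\top\xi>\Delta_x$ has probability at most $\delta\le1/8$, so $s\le C/\sqrt L$. By symmetry of $\xi$, we have $\mathbb P(Z\le1)\ge1-2\delta\ge3/4$. The lower tail in TIS then gives $\mathbb EZ\le1+2s$. ∎

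**Lemma 2 (Repair).** *Let $\epsilon>0$, and let $A=N(\sigma)\succ0$ satisfy $F_\epsilon(A^{-1})\le1$. For $S\subseteq\mathcal X$, let $r=\sum_{x\in S}\sigma_x\operatorname{tr}(A^{-1}N_x)$. Then*
$$V(\epsilon)\le C\sum_{x\notin S}(\epsilon+\Delta_x)\sigma_x+\frac{Cr\,(\min\{r,h\}+L)}{\epsilon}.$$

*Proof.* Write $w_x=\epsilon+\Delta_x$. Fix $\zeta>0$, and let $A_0=\sum_{x\notin S}\sigma_xN_x+\zeta A$.

**Step 1: The damage has low rank.** The matrix $Q=A^{-1/2}\big(\sum_{x\in S}\sigma_xN_x\big)A^{-1/2}$ satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q=r$. Let $\Pi$ project onto its eigenspaces with eigenvalue above $1/2$, and put $P=A^{1/2}\Pi A^{1/2}$. Then $P$ has rank $p\le2r$, and
$$A_0+P\succeq A^{1/2}(I-Q+\Pi)A^{1/2}\succeq A/2 .$$

**Step 2: Choose the repair.** Let $n=8p(\min\{p,h\}+L)$. For a probability vector $\lambda$ on $\mathcal X\setminus\{x_*\}$, put $B=n\sum_x\lambda_xN_x/w_x^2$. Choose $\lambda$ to maximize the smooth function
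$$\phi(\lambda)=\log\det(A_0+B)-\log\det(A_0+B+P).$$
At the maximizer, let $R=(A_0+B)^{-1}-(A_0+B+P)^{-1}$. Then $0\preceq R\preceq(A_0+B)^{-1}$, and $R$ has rank at most $p$. Hence $\operatorname{tr}(R(A_0+B))\le p$. First-order optimality on the simplex gives, for every $x\ne x_*$,
$$\frac{n\|v_x\|_R^2}{w_x^2}=\partial_x\phi\le\sum_y\lambda_y\partial_y\phi=\operatorname{tr}(RB)\le p .$$
By (1), $F_\epsilon(R)\le1$. This also holds if $p=0$, since then $R=0$.

**Step 3: Conclude.** Step 1 gives $(A_0+B)^{-1}\preceq2A^{-1}+R$, so $F_\epsilon((A_0+B)^{-1})\le\sqrt2+1$. The weights defining $B$ cost $n\sum_x\lambda_x/w_x\le n/\epsilon$. Convert the weights of $A_0+B$ to a design using (2), multiply by $6$, and let $\zeta\to0$. ∎

**Lemma 3.** *We have $d\le CD$ and $\sum_{\ell\le\ell_{\max}}(V(\epsilon_\ell)+d)\le C(\kappa+\ell_{\max})D$. If $q\ge1$, the sum is also at most $C(\kappa+\log2d)D$.*

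*Proof.* **Step 1: Bound the leverages.** Take an identifying design $\tau$, and let $D_\tau=\sum_x\bar\Delta_x\tau_x+qL/\Delta_{\min}$. By Lemma 1 and (2), $\sigma=C\tau^+$ satisfies $F_0(N(\sigma)^{-1})\le1$.

If $q\ge1$, increase $\sigma_{x_*}$ by $qL/\Delta_{\min}^2$ and let $\mathcal X'=\mathcal X$. If $q=0$, use $(\ast)$ to set $\sigma_{x_*}=1$ and let $\mathcal X'=\mathcal X\setminus\{x_*\}$. Put $A=N(\sigma)$ and $b_x=\bar\Delta_x\sigma_x$. Then
$$\sum_{x\in\mathcal X'}b_x\le CD_\tau,\qquad\operatorname{tr}(A^{-1}N_x)\le\bar\Delta_x^2/L\quad(x\in\mathcal X').\tag{3}$$
For $x\ne x_*$, the second inequality follows from $F_0(A^{-1})\le1$. For $x_*$, it follows from $\sigma_{x_*}\operatorname{tr}(A^{-1}N_{x_*})\le\operatorname{rank}N_{x_*}\le q$.

Since gaps are at most $1$,
$$d=\sum_x\sigma_x\operatorname{tr}(A^{-1}N_x)\le\mathbf 1\{q=0\}+CD_\tau/L .$$
When $q=0$ we have $d\ge2$. So $d\le CD_\tau$ for every identifying $\tau$, and hence $d\le CD$. From now on take $D_\tau\le2D$.

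**Step 2: One scale.** For $\epsilon\le1$, apply Lemma 2 with $S=\{x\in\mathcal X':\bar\Delta_x<\epsilon/\kappa\}$. By (3),
$$r\le\frac1L\sum_{x\in S}b_x\bar\Delta_x\le\frac{CD}{\kappa L}.$$
By the definition of $\kappa$, either $h\le\kappa^2L$ or $D\le\kappa^3L^2$. In both cases $\min\{r,h\}+L\le C\kappa^2L$. The repair therefore costs at most $C\sum_{x\in S}b_x\kappa^2\bar\Delta_x/\epsilon$.

Each $x\in\mathcal X'\setminus S$ costs at most $b_x(1+\epsilon/\bar\Delta_x)$. When $q=0$, the arm $x_*$ costs at most $1\le CD$. Thus
$$V(\epsilon)\le CD+C\sum_{x\in\mathcal X'}b_x\min\Big\{\frac{\epsilon}{\bar\Delta_x},\frac{\kappa^2\bar\Delta_x}{\epsilon}\Big\}.$$

**Step 3: Sum over scales.** For each $x$, summing the minimum over dyadic $\epsilon$ gives two geometric series with total at most $4\kappa$. Together with $d\le CD$, this proves the first bound.

Now let $q\ge1$, so that $L\le D\Delta_{\min}$. Lemma 2 with $S=\mathcal X$ gives
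$$V(\epsilon)+d\le Cd(d+L)/\epsilon\le Cd^2D\Delta_{\min}/\epsilon .$$
Hence the epochs with $\epsilon_\ell\ge d^2\Delta_{\min}$ contribute at most $CD$ in total. Only $O(\log2d)$ epochs remain, and Step 2 covers them. ∎

*Proof of Proposition 1.* The first inequality is immediate. For the second, take an identifying $\tau$, and $\sigma=C\tau^+$ with $F_0(N(\sigma)^{-1})\le1$. Apply Lemma 2 at $\epsilon=\Delta_{\min}$. If $q\ge1$, take $S=\{x_*\}$, so that $r\le q$. If $q=0$, take $S=\emptyset$ and send $\sigma_{x_*}\to0$ using $(\ast)$. This gives
$$V(\Delta_{\min})\le C\big(\mathrm{OPT}+q(q+L)/\Delta_{\min}\big).$$
Finally, $F_0\le2F_{\Delta_{\min}}$, so Lemma 1 yields $D\le4V(\Delta_{\min})+qL/\Delta_{\min}$. ∎

## B Regret Bound Proofs

*Proof of Theorem 3.*

**Rounding:** We use the following result of de Carli Silva et al. (2016). For positive semidefinite $n\times n$ matrices $B_i$ with sum $B$, there are weights $y_i\ge0$, at most $Cn$ of them nonzero, such that $B\preceq\sum_iy_iB_i\preceq2B$. Applying this to the block matrices $\tau_x\operatorname{diag}(M_x,\hat w_x)$ shows that line 3 of Algorithm 1 is possible.

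**Good event:** Condition on the past at the start of epoch $\ell$, and let $\xi$ be that epoch's estimation error. By TIS and monotonicity of $F$, with probability at least $1-\delta/(2\ell^2)$,
$$|(x-\hat x)^\top\xi|\le\hat w_x/24\quad\text{for all }x.$$
Assume this holds in every epoch, which has probability at least $1-\delta$.

**Estimation error:** Write $\epsilon=\epsilon_\ell$ and $w_x=\epsilon+\Delta_x$. We prove by induction that $|\hat\Delta_x-\Delta_x|\le w_x/2$ for all $x$ at the start of each epoch. This holds for $\ell=1$ because gaps are at most $1$. It implies
$$w_x/2\le\hat w_x\le3w_x/2,\qquad\Delta_{\hat x}\le\epsilon.\tag{4}$$
Consequently $|v_x^\top\xi|\le(\hat w_x+\hat w_{x_*})/24\le w_x/8$.

Let primes denote the updated estimates. Then $0\le v_{\hat x'}^\top\hat\theta\le-\Delta_{\hat x'}+w_{\hat x'}/8\le\epsilon/8$, so
$$|\hat\Delta'_x-\Delta_x|=|v_{\hat x'}^\top\hat\theta-v_x^\top\xi|\le w_x/4\le(\epsilon/2+\Delta_x)/2 .$$
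This completes the induction.

In particular $\hat\Delta'_{x_*}\le\epsilon/4$, so the algorithm never commits to a wrong arm. Once $\epsilon\le\Delta_{\min}/2$, every $x\ne x_*$ has $\hat\Delta'_x\ge5\epsilon/4$. The algorithm therefore commits by epoch $\ell_{\max}$.

**Bounding the epoch regret:** By (4), for any seminorm $\|\cdot\|$,
$$\frac{\|x-\hat x\|}{\hat w_x}\le\frac{2(\|v_x\|+\|v_{\hat x}\|)}{w_x}\le6\max_y\frac{\|v_y\|}{w_y}.$$
Also $\log(2\ell^2/\delta)\le3L$ for $\ell\le\ell_{\max}$. Hence a constant multiple of any design feasible for $V(\epsilon_\ell)$ is feasible in line 2. By (4), the regret of the epoch, including rounding, is at most $C(V(\epsilon_\ell)+d)$. Lemma 3 completes the proof. ∎

*Proof of Corollary 2.* If $L\ge d$, then $\kappa\le2$ and $q\le L$. By (1) and Lemma 1, multiplying a design feasible for $c_*$ by $CL$ makes it identify. Thus $\mathrm{OPT}\le Cc_*L$. Now apply Proposition 1 and Theorem 3. ∎

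## C Lower Bound Proofs

### C.1 Hidden Prices

We need an exponentially small success probability, so that the bound survives conditioning the prior on a rare event.

**Lemma 4.** *Let $g\sim\mathcal N(0,I_m)$. A randomized learner adaptively chooses finitely many matrices $B_t$ and observes $B_tg$ plus independent standard Gaussian noise. Suppose $J=\sum_tB_t^\top B_t$ always satisfies $\operatorname{tr}J\le m/20$. Then any output $u\in[-1,1]^m$ satisfies*
$$\mathbb P\big(\|g\|_1-u^\top g\le m/4\big)\le4e^{-c_0m},\qquad c_0=1/3200.$$

*Proof.* Given the transcript, including the learner's randomness, $g$ has law $\mathcal N(\hat g,(I+J)^{-1})$ for some $\hat g$. The log ratio of posterior to prior density at $g$ is
$$\iota=\tfrac12\log\det(I+J)+\tfrac12\|g\|_2^2-\tfrac12\|g-\hat g\|_{I+J}^2 .$$
Each of the two quadratic forms has law $\chi^2_m$. A one-sided deviation of $m/20$ from the mean has probability at most $e^{-c_0m}$. Also $\log\det(I+J)\le m/20$. Hence $\mathbb P(\iota>3m/40)\le2e^{-c_0m}$.

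For fixed $u$, the prior probability of $u^\top g\ge m/2$ is at most $e^{-m/8}$. Changing measure for each transcript gives
$$\mathbb P(u^\top g\ge m/2,\ \iota\le3m/40)\le e^{3m/40-m/8}=e^{-m/20}.$$
Finally, $\mathbb E\|g\|_1=m\sqrt{2/\pi}$, so TIS gives $\mathbb P(\|g\|_1\le3m/4)\le e^{-c_0m}$. A union bound finishes the proof. ∎

*Proof of Theorem 1.*

**Step 1: The arms.** For $0<\rho<1/2$, greedy packing gives a code $\mathcal Z\subseteq\{0,1\}^m$ with minimum distance at least $\rho m$ and size at least $2^me^{-H(\rho)m}$. Here $H$ is the binary entropy in nats.

Let the probe set be $\mathcal P=\{\mathbf 1\}$ for semi-bandit feedback and $\mathcal P=\{\pm\sqrt m\,e_i:i\le m\}$ for bandit feedback. The arms are
$$(z,z',0),\qquad(p,z',1),\qquad(z,p,1)\qquad(z,z'\in\mathcal Z,\ p\in\mathcal P).$$
For bandit feedback, append an intercept coordinate equal to $1$, with parameter $0$. Then $d\le2m+2$ and $|\mathcal X|\le e^{3m}$.

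**Step 2: The parameters.** For $g\in\mathbb R^m$, let $z(g)$ be the indicator of its positive coordinates, and let $f(g)=z(g)^\top g$. Define
$$G_0=\{g:\ z(g)\in\mathcal Z,\ \ a\le|g_i|\le b\text{ for all }i\}.$$
Its standard Gaussian measure is $|\mathcal Z|2^{-m}\,\mathbb P(a\le|g_1|\le b)^m$. Fix absolute constants $a,\rho>0$ small enough, and $b\ge1$ large enough, that this is at least $e^{-c_0m/8}$.

On $G_0$, the quantity $f(g)-\max_{p\in\mathcal P}p^\top g$ lies in $[-bm,2bm]$. For large $m$, pigeonholing gives a subset $G\subseteq G_0$ of measure at least $e^{-c_0m/4}$ on which it lies in a fixed interval $[t_0,t_0+1]$. Set $\mu=1/(5bm)$ and
$$\Theta=\big\{\mu\,(g^1,\ g^2,\ t_0-\sqrt{mL}):\ g^1,g^2\in G\big\}\subset[-1,1]^d .$$

Relative to $(z(g^1),z(g^2),0)$, the gap of an arm is a sum of contributions from its two halves.

- The right codeword contributes $0$.
- A wrong codeword $z$ on half $j$ contributes $\mu(f(g^j)-z^\top g^j)\in[\mu a\rho m,\ \mu bm]$.
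- A probe, together with the last coordinate, contributes between $\mu\sqrt{mL}$ and $\mu(\sqrt{mL}+1+2b\sqrt m)\le4b\mu\sqrt{mL}$.

So $x_*=(z(g^1),z(g^2),0)$. Since $L\le m$, all gaps are at most $1$ and $\Delta_{\min}\asymp\sqrt{L/m}$.

**Step 3: The oracle.** Let $n=Km^2$ for a large absolute constant $K$. Give weight $n$ to $x_*$. Give weight $n/|\mathcal P|$ to each arm with a probe on one half and the right codeword on the other. We claim that $\|v_x\|^2_{A(\tau)^{-1}}\le Cm/n$ for every arm $x$.

For semi-bandit feedback, $A(\tau)\succeq nI$, which proves the claim.

For bandit feedback, let $\bar x$ be the average of the chosen arms that probe the first half. Summing over opposite probes shows that $A(\tau)$ dominates $n$ times the projection onto the first $2m$ coordinates. It also dominates $n\bar x\bar x^\top$ and $nx_*x_*^\top$. Every arm differs from $x_*$ or $\bar x$ by a vector of norm at most $C\sqrt m$ supported on those coordinates, so the claim follows.

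Arm $x$ therefore beats $x_*$ with probability at most $\exp(-cKm\Delta_x^2)$. At most $e^{3m}$ arms contain a wrong codeword, and each has $\Delta_x\ge c$. There are at most $4m\le4/\delta$ other suboptimal arms, and each has $\Delta_x^2\ge cL/m$. For $K$ large, a union bound shows that the design identifies. Since $q\le2m+1$,
$$D\le Cn\sqrt{L/m}+CmL\sqrt{m/L}\le Cm^{3/2}L^{1/2}.$$

**Step 4: The learner.** First draw $g^1,g^2$ as independent standard Gaussians, without conditioning on $G$, and run the algorithm for $m^2$ rounds. Let $n_j$ count the rounds in which half $j$ holds a codeword. Let $\bar z^j\in[0,1]^m$ be the average of those codewords, or $0$ if there are none. Then $n_1+n_2\ge m^2$.

Given the other half's parameter, the observations of $g^j$ are as in Lemma 4, with $\operatorname{tr}J\le m^2\cdot\mu^2m\le m/25$. Moreover,
$$f(g^j)-(\bar z^j)^\top g^j=\tfrac12\big(\|g^j\|_1-(2\bar z^j-\mathbf 1)^\top g^j\big).$$
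By Lemma 4, this exceeds $m/8$ for both $j$, except with probability $8e^{-c_0m}$.

Now condition on $g^1,g^2\in G$. The exceptional probability becomes at most $8e^{-c_0m/2}\le1/2$. Outside the exceptional event, Step 2 gives
$$\mathcal R_{m^2}\ge\mu\sum_jn_j\big(f(g^j)-(\bar z^j)^\top g^j\big)\ge\frac{m^2}{40b}.$$
By averaging, some $\theta\in\Theta$ has the stated property. ∎

### C.2 Hidden Questions

*Proof of Theorem 2 and Proposition 2.*

**Step 1: The instance.** Set
$$W=\lceil\delta^{-16}\rceil\ge s^{32},\qquad\mu=W^{-3},\qquad\alpha=s^{-2},\qquad\omega=\mu^2\alpha^s,\qquad T=(\mu\omega)^{-2}.$$
Take a root followed by $s$ layers of $W$ nodes, with consecutive layers completely joined. Its edge set $\mathcal E$ has size at most $sW^2$. There is one coordinate per edge, one penalty coordinate, and one intercept coordinate on which every arm equals $1$.

For a path $p=(p_1,\dots,p_s)$ from the root $p_0$, let $e_j(p)$ be the unit vector of its $j$th edge. Let $a_p(e)=1$ if edge $e$ leaves a node of $p$, including the root, and $a_p(e)=\alpha$ otherwise.

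Take a list $\mathcal H$ of at most $4|\mathcal E|$ vectors in $\{\pm1\}^{\mathcal E}$ whose uniform distribution has mean zero and identity covariance. Truncated rows of a Sylvester–Hadamard matrix, together with their negatives, suffice. There are two kinds of arms.

- The *target* $x^p$ has edge part $\omega\sum_j\alpha^je_j(p)$ and penalty coordinate $0$.
- The *probe* $y^{p,\zeta}$, for $\zeta\in\mathcal H$, has entry $a_p(e)\zeta_e$ on edge $e$ and penalty coordinate $1$.

Then $\log|\mathcal X|\le CsL$. For each path $u$, let $\theta^u$ equal $\mu$ on the edges of $u$, $-1/2$ on the penalty coordinate, and $0$ elsewhere. These parameters form $\Theta$.

Under $\theta^u$ the best arm is $x^u$, and probes have gaps in $[1/4,3/4]$. A target that first departs from $u$ at layer $j$ has gap between $\mu\omega\alpha^j$ and $\mu\omega$. Thus $\Delta_{\min}=\mu\omega\alpha^s=W^{-9}s^{-4s}$, and $\ell_{\max}\asymp s\log s+L$.

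**Step 2: The oracle.** Let $n=C\mu^{-2}\log W$. Give weight $n$ to $x^u$, and spread weight $n$ uniformly over the probes $y^{u,\zeta}$. Let $\bar y$ be the average of these probes, which has zero edge part.

The design matrix dominates $nx^u(x^u)^\top$, $n\bar y\bar y^\top$, and the diagonal matrix with entries $na_u(e)^2$ on the edges. By a union bound, with probability at least $1-\delta$, the estimation error $\xi$ satisfies
$$|(x^u)^\top\xi|\le\frac\mu8,\qquad|\bar y^\top\xi|\le\frac\mu8,\qquad|\xi_e|\le\frac{\mu}{8a_u(e)}\quad(e\in\mathcal E).$$

On this event, the estimated gap of a probe has error at most $\mu/4+|\mathcal E|\mu/(8\alpha)<1/4$. For a target that first departs at layer $j$, the error is at most
$$\frac{\mu\omega}{4}\Big(\alpha^j+\sum_{i>j}\alpha^{i-1}\Big)\le\frac34\mu\omega\alpha^j .$$
So the design identifies. Its size is $N=2n$, and $D\le2n$.

**Step 3: The learner advances one layer at a time.** Draw $u$ uniformly. Consider any strategy with a bounded number of pulls, of which at most $T$ are targets. Let
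$$n_0=\lfloor\mu^{-2}(\log W)/8\rfloor,\qquad K=\lfloor(s\mu)^{-2}\rfloor .$$
For $1\le j\le s-1$, call a probe $y^{p,\zeta}$ a *$j$-hit* if $p_i=u_i$ for some $i\in\{j,\dots,s-1\}$. Let $Q_j$ count the $j$-hits among the first $jn_0$ probe pulls. We claim that
$$\mathbb P(Q_{s-1}>K)\le1/4.\tag{5}$$
Set $Q_0=0$ and $E_j=\{Q_j>K,\ Q_{j-1}\le K\}$. It suffices to bound $\sum_j\mathbb P(E_j)$.

Fix $j$. Let $\mathbb P'$ be the law obtained by setting the parameter to zero on edges $j,\dots,s$ of $u$. Under $\mathbb P'$, the run is independent of $u_j,\dots,u_s$. Hence $\mathbb E'Q_j\le s^2n_0/W$, and Markov's inequality gives
$$\mathbb P'(Q_j>K)\le\frac{s^4\log W}{8W}.$$

Stop the run at the first pull that violates one of the following conditions, after the arm is chosen but before its reward is seen.

- (a) There are at most $jn_0$ probes.
- (b) There are at most $K$ $j$-hits.
- (c) If $j>1$, there are at most $K$ $(j-1)$-hits among the first $(j-1)n_0$ probes.

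Let $E'$ be the event that this pull exists and violates (b) but not (a). Then $E_j\subseteq E'\subseteq\{Q_j>K\}$, and $E'$ is determined by $u$ and the stopped run.

Let $m_t$ be the difference between the mean rewards of pull $t$ under the two parameters. We bound $\sum_tm_t^2$ over the rewards seen before stopping.

- Targets contribute at most $T(\mu\omega)^2=1$.
- The $j$-hits contribute at most $K(s\mu)^2\le1$.
- Every other probe has $|m_t|\le\mu\mathbf 1\{p_{j-1}=u_{j-1}\}+\mu/s$. By (a) and (c), the indicator equals one at most $K+n_0$ times. These probes contribute at most $2\mu^2(K+n_0)+2\mu^2n_0/s$.

The total is at most $3+\frac12\log W$.

The stopped likelihood ratio is $\Lambda=\exp(\sum_tm_t\eta_t-\frac12\sum_tm_t^2)$, where the $\eta_t$ are the noises under $\mathbb P'$. Its square is a mean-one exponential martingale times $\exp(\sum_tm_t^2)$. Therefore $\mathbb E'\Lambda^2\le e^3\sqrt W$. By Cauchy–Schwarz,
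$$\mathbb P(E_j)\le\sqrt{\mathbb E'\Lambda^2\cdot\mathbb P'(E')}\le2s^2W^{-1/4}\sqrt{\log W}.$$
Since $W\ge s^{32}$, summing over $j$ proves (5) for large $s$.

**Step 4: Conclude.** Run any algorithm for $T$ rounds, and then append $K+1\le n_0$ probes along the path of its most played target.

Suppose $\mathcal R_T<(s-2)n_0/4$. Then the algorithm used fewer than $(s-2)n_0$ probes. It also played $x^u$ in more than half of the rounds, because $T\Delta_{\min}/2=W^9/2>sn_0$. The appended probes then force $Q_{s-1}>K$.

By (5), we have $\mathcal R_T\ge(s-2)n_0/4\ge csD$ with probability at least $3/4$. Averaging over $u$ proves Theorem 2.

For Proposition 2, cut the algorithm off after $(s-2)n_0\le T$ pulls. If it has returned a target, append $K+1$ probes along that target's path. By (5), it returns the correct arm within this budget with probability at most $1/4$. It is correct with probability at least $3/4$, so it uses more than $(s-2)n_0\ge csN$ samples with probability at least $1/2$. Averaging over $u$ completes the proof. ∎
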